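# Almost Sure Convergence Rates of Simple Evolutionary Algorithms under Factorizing Mutations with Finite Variance or Power-Law Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutations with independent, identically distributed components are widely held to match normal mutations in local convergence. The known argument approximates a single generation and requires four moments. Here entire runs of the $(1+1)$–EA and the $(1,\lambda)$–EA on the sphere function are analyzed in large dimension $n$. The mutation density is fixed, symmetric and bounded, and step size rules may use the current position. It is shown that with finite variance the best almost sure convergence rate over all rules is asymptotically that of the normal distribution, from every starting point other than the optimum. If the density is of order $(1+|z|)^{-1-\alpha}$ with $0<\alpha<2$, the best rate of the $(1+1)$–EA has the exact order $1/(n(\log n)^{1-\alpha/2})$, and the $(1,\lambda)$–EA with fixed $\lambda$ cannot exceed this order.

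## 1 Introduction

Evolutionary algorithms (EAs) for continuous variables usually mutate with the normal distribution. Rudolph [1] argued that this choice hardly matters for local convergence. Applying the central limit theorem to one generation, he found that all symmetric factorizing distributions with finite fourth moments asymptotically share the progress rates known for normal mutations [2]. He left distributions without four moments open. In [3] he found nonspherical Cauchy mutations to be slower than normal ones. Recent experiments by de Nobel et al. [4] support both observations.

Sharp results on entire runs have relied on isotropy. For normal mutations, a suitable multiple of the distance to the optimum is the best of all step size rules, and one generation determines the convergence rate [5, 6]. Runtime bounds for isotropic mutations, including adaptive step sizes, are given in [7, 8, 9]. Complexity guarantees for general search directions exist [10], but they do not identify the optimal rate of a given distribution.

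Without isotropy the progress depends on the direction of the parent, and this dependence survives in the limit. For a parent on a coordinate axis, the normalized progress of the $(1+1)$–EA tends to $\mathsf E\max\{0,2\gamma Z-\gamma^2\}$, where $Z$ is a mutation component of unit variance and $\gamma$ is the normalized step size. The maximum over $\gamma$ is $1/e\approx0.368$ for the Laplace distribution and $4/9\approx0.444$ for the uniform distribution, whereas the formula of [1] gives $0.405$. Thus that formula is neither an upper nor a lower bound at all positions, and a convergence rate cannot be read off from it.

This paper studies the almost sure convergence rate itself, optimized over all step size rules. Propositions 3 and 6 show that two moments suffice for the normal rate. Propositions 8 and 9 give the exact order of the loss that power-law tails of index $\alpha<2$ cause for the $(1+1)$–EA. Table 1 lists examples.

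| distribution of the components | optimal rate |
|---|---|
| normal, logistic, Laplace, uniform, Student ($d>2$) | $(0.4049\ldots+o(1))/n$ |
| Cauchy | $\Theta\big(1/(n\sqrt{\log n})\big)$ |
| Student ($d=\alpha<2$), symmetric $\alpha$–stable ($\alpha<2$) | $\Theta\big(1/(n(\log n)^{1-\alpha/2})\big)$ |

**Table 1.** Long-run decrease of $\log f$ per generation for the $(1+1)$–EA under the best step size rule.

The test problem is to minimize $f(x)=\|x\|^2$ on $\mathbb R^n$. An offspring of the parent $x$ is $x+\eta\mathbf Z$, with step size $\eta>0$ and mutation vector $\mathbf Z$. The $(1+1)$–EA keeps the better of the parent and one offspring. The $(1,\lambda)$–EA moves to the best of $\lambda\ge2$ independent offspring with a common step size; $\lambda$ is fixed. The next parent is denoted by $x^+$, and the sequence of parents by $X_0,X_1,\dots$, where $X_0\ne0$.

## 2 Asymptotical Results

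Throughout, the components $Z_i$ of $\mathbf Z$ are independent with a common even density $f_Z\le M<\infty$ that does not depend on $n$. One of two further conditions will be imposed:

- **(V)** $\mathsf E Z_1^2=1$.
- **(T)** $c_1(1+|z|)^{-1-\alpha}\le f_Z(z)\le c_2(1+|z|)^{-1-\alpha}$ for all $z$, where $0<\alpha<2$ and $c_1,c_2>0$.

**Definition 1.** A *step size rule* chooses $\eta_t>0$ from the history of the run, including $X_t$, and possibly from additional randomness, before the mutation vectors of generation $t$ are drawn. Its *upper* and *lower convergence rates* $\overline\rho$ and $\underline\rho$ are the upper and lower limits of $-t^{-1}\log f(X_t)$ as $t\to\infty$. □

Constants $c,C>0$ may depend on $f_Z$ and $\lambda$, but not on $n$, the position or the step size. Landau symbols refer to $n\to\infty$ and are uniform in the position. In bounds that count offspring, $\lambda=1$ stands for the $(1+1)$–EA. Superscripts $j$ label offspring, and $w_\pm=\max\{\pm w,0\}$.

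As in [6], one-step estimates are turned into rates by a strong law. The version needed is that for martingales [11]: if $D_t$ is $\mathcal F_{t+1}$–measurable and $\sup_t\mathsf ED_t^2<\infty$, then $t^{-1}\sum_{k<t}(D_k-\mathsf E[D_k\mid\mathcal F_k])\to0$ almost surely.

Consider condition (V) first. Let $N$ be standard normal with density $\varphi$ and distribution function $\Phi$, and let $c_\lambda$ be the expected maximum of $\lambda$ independent copies of $N$. The classical normalized progress rates are

$$h(\gamma)=2\gamma\mu-\gamma^2\beta,\qquad(\mu,\beta)=\begin{cases}(\varphi(\gamma/2),\Phi(-\gamma/2))&\text{for the }(1+1)\text{–EA},\\(c_\lambda,1)&\text{for the }(1,\lambda)\text{–EA}.\end{cases}\tag1$$

They equal $\mathsf E(2\gamma N-\gamma^2)_+$ and $\mathsf E\max_j(2\gamma N^j-\gamma^2)$. Their maxima $h^*$ are $0.4049\ldots$ and $c_\lambda^2$, respectively. Some standard facts are collected first.

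**Lemma 2.** Assume (V), and let $W=\langle a,\mathbf Z\rangle$ with $\|a\|\le1$.

(i) The variables $W^2$ are uniformly integrable over all $n$ and $a$.

(ii) If $\|a\|_\infty\to0$ and $\|a\|\to b$, then $W\to bN$ in law. If $b=1$, the density of $W$ converges uniformly to $\varphi$.

(iii) Let $1\le q\le2$, $\|x\|_q=1$ and $n\ge2$. For every $\eta>0$, the $L^k$ norm of $(-\log\|x+\eta\mathbf Z\|_q)_+$ is at most $C_k\log n$.

*Proof:* (i) Truncating the $Z_i$ at $\pm K$ splits $W$ into a part with fourth moment at most $3+K^2$ and a part whose variance tends to zero uniformly as $K\to\infty$.

(ii) The first claim is Lindeberg's theorem. For the second, rescale to $\|a\|=1$. The characteristic function $\hat f$ of $Z_1$ lies in $L^2$. Moreover, $|\hat f(\omega)|\le e^{-c\omega^2}$ on $[-1,1]$ and $|\hat f|\le e^{-c}$ elsewhere. Hölder's inequality with exponents $a_i^{-2}$, a device of Ball [12], gives

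$$\int_{|\omega|>R}\prod_i|\hat f(a_i\omega)|\,d\omega\le\int_{|\omega|>R}e^{-c\omega^2}d\omega+\max_{a_i\ne0}\frac{e^{-c(a_i^{-2}-2)}}{|a_i|}\|\hat f\|_2^2 .$$

The last term tends to zero. Fourier inversion and the first claim finish the proof.

(iii) For $u\le1/2$, the probability of $\|x+\eta\mathbf Z\|_q\le u$ is at most $2Mu/\eta$. It is also at most $\mathsf P(\eta\|\mathbf Z\|_q\ge1/2)\le4\eta^2n^2$. A weighted geometric mean of these bounds is $C(nu)^{2/3}$. □

The example of the uniform distribution shows that the Euclidean progress of one generation can exceed $h^*/n$. But convergence rates do not depend on the norm, and in the $q$–norm with $q<2$ the Lindeberg condition holds at every position.

**Proposition 3.** Assume (V). For each of the two algorithms there is a sequence $\epsilon_n\to0$ such that, for every starting point and every step size rule, $n\overline\rho\le h^*+\epsilon_n$ almost surely.

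*Proof:* Fix $q\in[4/3,2)$, on which constants may now depend. Put $\kappa=q-1$ and $m=(\mathsf E|Z_1|^q)^{2/q}$. Let $\|x\|_q=1$ and $x_i^*=\operatorname{sign}(x_i)|x_i|^{q-1}$. Then $x^*$ has norm one in the dual exponent $q/\kappa\le4$, so that $\|x^*\|_4\le1$ and $\|x^*\|\le n^{1/q-1/2}$.

The inequality $\|u+v\|_q^2+\|u-v\|_q^2\ge2\|u\|_q^2+2\kappa\|v\|_q^2$ (see [13]) says that $t\mapsto\|x+tz\|_q^2-\kappa t^2\|z\|_q^2$ is convex. Hence

$$\|x+z\|_q^2\ge1+2\langle x^*,z\rangle+\kappa\|z\|_q^2 .$$

Set

$$a=n^{1/2-1/q}x^*,\quad W=\langle a,\mathbf Z\rangle,\quad T=n^{-2/q}\|\mathbf Z\|_q^2,\quad\Theta=\frac{\langle x^*,\mathbf Z\rangle}{\|\mathbf Z\|_q},\quad\gamma=\eta\, n^{1/2+1/q}.$$

Then $\|a\|\le1$, $\|a\|_\infty=o(1)$, $|\Theta|\le1$, and

$$n(1-\|x+\eta\mathbf Z\|_q^2)\le Y:=-2\gamma W-\kappa\gamma^2T\le\frac{W^2}{\kappa T}=\frac{n\Theta^2}{\kappa}.\tag2$$

Here $T\to m$ in probability, and $\mathsf P(T<m/2)\le e^{-cn}$ by Chernoff's bound for nonnegative summands. Expand $\Theta^4$ on $\{T\ge m/2\}$, using the symmetry of the signs and $Z_i^2\le\|\mathbf Z\|_q^2$. This gives

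$$\mathsf E\Theta^4\le e^{-cn}+Cn^{-2/q}\|x^*\|_4^4+Cn^{-4/q}\|x^*\|^4\le Cn^{-2/q}.\tag3$$

Let $D=\max\{-n\log\|x^+\|_q^2,\,-n^{1/4}\}$. Let $\widehat Y=Y_+$ for the $(1+1)$–EA and $\widehat Y=\max\{Y^1,\dots,Y^\lambda,-n^{1/4}\}$ otherwise. Since $-\log(1-u)\le u+Cu^2$ for $u\le3/4$,

$$D\le\widehat Y+Cn^{-1/2}+Cn\sum_j(\Theta^j)^4+D\,1\{\|x^+\|_q\le1/2\}.$$

By (2) and (3) the last event has probability $O(n^{-2/q})$. Lemma 2(iii) and Hölder's inequality with large $k$ therefore give $\mathsf ED\le\mathsf E\widehat Y+o(1)$, uniformly in $x$ and $\eta$. For fixed $n$, Lemma 2(iii) also bounds $\mathsf ED^2$ uniformly.

Take any sequence of positions and step sizes with $n\to\infty$. Pass to a subsequence on which $\|a\|\to b\le1$ and $\gamma\to\gamma_0\in[0,\infty]$. The positive parts of $\widehat Y$ are uniformly integrable by (2), Lemma 2(i) and the bound on $\mathsf P(T<m/2)$. If $\gamma_0=\infty$ or $b=0$, it follows that $\limsup\mathsf E\widehat Y\le0$. Otherwise Lemma 2(ii) and Fatou's lemma give

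$$\limsup\mathsf E\widehat Y\le\frac{b^2}{\kappa m}\,h\Big(\frac{\kappa m\gamma_0}{b}\Big)\le\frac{h^*}{\kappa m}.$$

Thus $\mathsf ED\le h^*/(\kappa m)+o(1)$ uniformly. By the strong law and the equivalence of norms on $\mathbb R^n$, the same bound holds for $n\overline\rho$. Finally, $\kappa m\to1$ as $q\uparrow2$. □

To attain this bound, the run is kept away from positions dominated by a few coordinates. Such dominance is measured by

$$\ell(x)=\|x\|_4^4/\|x\|^4\in[1/n,1].$$

**Definition 4.** Let $\gamma,\delta>0$ and $B>1$. The *guarded rule* uses the classical step size $\eta=\gamma\|x\|/n$ if $\ell(x)\le\delta$. Otherwise it makes a *guard step* with $\eta=\Gamma\|x\|/n$. For the $(1+1)$–EA, $\log\Gamma$ is drawn uniformly from $[-\log B,\log B]$. For the $(1,\lambda)$–EA, $\Gamma=B$. □

Log-uniform step lengths were used in [14] as a substitute for adaptation. Here they serve to decrease $\ell$, whatever the distribution and the position. Expectations below include the choice of $\Gamma$.

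**Lemma 5.** Assume (V) and fix $\gamma>0$. There are $\delta,B,c>0$ and a bounded function $\omega$ with $\omega(0+)=0$ such that, under the guarded rule,

$$n\,\mathsf E[\ell(x^+)-\ell(x)]\le-c\,\ell(x)+o(1),\tag4$$

and $P=\log(f(x)/f(x^+))$ satisfies

$$|n\,\mathsf EP-h(\gamma)|\le\omega(\ell(x))+o(1),\qquad\mathsf EP^2=o(1/n).\tag5$$

*Proof:* Constants may depend on $\gamma$ and $B$. Let $\|x\|=1$, and write

$$\ell=\ell(x),\quad x^3=(x_i^3)_i,\quad\zeta=x^+-x,\quad U=1-\|x^+\|^2,\quad W=\langle x,\mathbf Z\rangle,\quad S=\|\mathbf Z\|^2/n.$$

Note that $S\to1$ in $L^1$.

*Step 1: expansions.* Summing over the offspring shows that $\mathsf E\langle x,\zeta\rangle^2$, $\mathsf E\langle x^3,\zeta\rangle^2$ and $\mathsf E\sum_ix_i^2\zeta_i^2$ are $O(n^{-2})$. Selection supplies the missing fourth moment. For the $(1+1)$–EA, $\|\zeta\|^2\le2|\langle x,\zeta\rangle|$. For the $(1,\lambda)$–EA,

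$$\|\zeta\|^2\le\eta^2\min_j\|\mathbf Z^j\|^2+4\eta\max_j|W^j|,\qquad\mathsf E\min_j\|\mathbf Z^j\|^4\le\mathsf E\big[\|\mathbf Z^1\|^2\|\mathbf Z^2\|^2\big]=n^2 .$$

In both cases $\mathsf E\|\zeta\|^4$ and $\mathsf EU^2$ are $O(n^{-2})$.

Expanding $\|x+\zeta\|_4^4=\ell(x^+)(1-U)^2$ gives

$$\ell(x^+)-\ell=4\langle x^3,\zeta\rangle+R+\ell(x^+)(2U-U^2),\qquad|R|\le C\Big(\sum_ix_i^2\zeta_i^2+\|\zeta\|^4\Big).$$

The left side is also bounded by one in absolute value, so its second moment is $O(n^{-2})$. Replacing $\ell(x^+)$ by $\ell$ on the right therefore yields

$$n\,\mathsf E[\ell(x^+)-\ell]=4n\,\mathsf E\langle x^3,\zeta\rangle+2\ell\,n\,\mathsf EU+O(1/n).\tag6$$

Next, $P=-\log(1-U)$. On $\{U\le3/4\}$ one has $|P-U|\le CU^2$ and $|P|\le C|U|$. The complement has probability $O(n^{-2})$. Lemma 2(iii) and Hölder's inequality give $\mathsf E|P-U|=o(1/n)$ and $\mathsf EP^2=o(1/n)$.

*Step 2: classical steps.* Here $nU$ equals $(-2\gamma W-\gamma^2S)_+$ or $\max_j(-2\gamma W^j-\gamma^2S^j)$. Since $\|x\|_\infty\le\ell^{1/4}$, Lemma 2 gives $|n\,\mathsf EU-h(\gamma)|\le\omega(\ell)+o(1)$. In guard steps $n\,\mathsf EU$ is bounded. This proves (5).

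Write $o_\delta(1)$ for terms that tend to zero with $\delta$, uniformly in $n$, in $x$ with $\ell\le\delta$, and in the coordinate $i$. For small $\delta$ the density of $W$ is at most one. Replacing every $S^j$ by one thus changes the outcome of the selection with probability $o(1)$. By the Cauchy–Schwarz inequality,

$$n\,\mathsf E\langle x^3,\zeta\rangle=\gamma\,\mathsf E[\langle x^3,\mathbf Z\rangle g(W)]+o(1),$$

where $g(w)=1\{w<-\gamma/2\}$ or $g(w)=\lambda\,\mathsf P(W>w)^{\lambda-1}$, respectively. The function $g$ is monotone with total variation at most $\lambda$.

Let $f_i$ be the density of $W-x_iZ_i$. The function $t\mapsto\mathsf Eg(W-x_iZ_i+t)$ has derivative $\int f_i(w-t)\,dg(w)$. Since $\mathsf EZ_i=0$, one obtains a form of the zero-bias identity [15]:

$$\mathsf E[Z_i\,g(W)]=x_i\,\mathsf E\Big[Z_i^2\int_0^1\!\!\int f_i(w-ux_iZ_i)\,dg(w)\,du\Big].$$

By Lemma 2(ii), $|f_i(w-t)-\varphi(w)|\le o_\delta(1)+\min\{1,|t|\}$ and $\int\varphi\,dg=\mathsf E[Ng(N)]=-\mu+o_\delta(1)$. Dominated convergence gives $\mathsf E[Z_i\,g(W)]=x_i(-\mu+o_\delta(1))$. By (1), the right side of (6) is therefore

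$$\ell\,(-4\gamma\mu+2h(\gamma)+o_\delta(1))+o(1)=\ell\,(-2\gamma^2\beta+o_\delta(1))+o(1).$$

Fixing $\delta$ small proves (4) for $\ell\le\delta$.

*Step 3: guard steps.* The $(1+1)$–EA accepts exactly when $\Gamma<2W_-/S$. Put $k(w)=(\min\{2w,B\}-1/B)_+$. Integration over $\Gamma$ gives

$$(2\log B)\,n\,\mathsf E\langle x^3,\zeta\rangle=\mathsf E[\langle x^3,\mathbf Z\rangle\,k(W_-/S)],\qquad(2\log B)\,n\,\mathsf EU\le\mathsf E[2W_-^2/S].$$

By symmetry and exchangeability, $\mathsf E[2W_-^2/S]=\mathsf E[W^2/S]=1$ and $\mathsf E[\langle x^3,\mathbf Z\rangle\,2W_-]=-\ell$. For fixed $B$, the difference $k(W_-/S)-k(W_-)$ is $o(1)$ in $L^2$. By Lemma 2(i), $B$ can be chosen so that $k(W_-)-2W_-$ has $L^2$ norm at most $\delta/4$ for all $n$ and $x$. For $\ell>\delta$, the right side of (6) is then at most

$$\frac{-4\ell+\delta+2\ell}{2\log B}+o(1)\le-\frac{\ell}{2\log B}+o(1).$$

For the $(1,\lambda)$–EA, the right side of (6) is at most $4B\sqrt\lambda+2\ell(2B\sqrt\lambda-B^2)+o(1)$. If $B$ is large, this is at most $-\ell+o(1)$ for all $\ell>\delta$. □

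**Proposition 6.** Assume (V), fix $\gamma>0$, and consider either algorithm.

(i) With $\delta,B$ from Lemma 5, there is a sequence $\epsilon_n\to0$ such that the guarded rule satisfies, almost surely from every starting point,
$$h(\gamma)-\epsilon_n\le n\underline\rho\le n\overline\rho\le h(\gamma)+\epsilon_n .$$
The upper limiting frequency of guard steps is almost surely at most $\epsilon_n$.

(ii) If the starting points satisfy $\ell(X_0)\to0$, then under the classical rule $\eta_t=\gamma\|X_t\|/n$ without any guard, $\log\big(f(X_{\lfloor un\rfloor})/f(X_0)\big)\to-u\,h(\gamma)$ in probability for each fixed $u>0$.

*Proof:* (i) Since $\ell$ is bounded, (4) and the strong law show that $\limsup_tt^{-1}\sum_{k<t}\ell(X_k)$ is almost surely bounded by a deterministic $o(1)$. This bounds the frequency of guard steps. For every $\epsilon>0$ one has $\omega(\ell)\le\epsilon+C_\epsilon\ell$. Hence (5) and the strong law give the rates.

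(ii) Run the guarded rule. By (4), $\ell(X_t)+(un-t)e_n/n$ is a nonnegative supermartingale for $t\le un$, with suitable $e_n\downarrow0$. So $\max_{t\le un}\ell(X_t)\to0$ in probability, and with probability tending to one no guard step occurs. By (5), the conditional means of the logarithmic decrements sum to $u\,h(\gamma)+o(1)$ in probability, and the remaining martingale has variance $o(1)$. □

With $\gamma$ maximizing $h$, Propositions 3 and 6 show that the optimal rate under (V) is $(h^*+o(1))/n$.

The remainder of this section concerns condition (T). Put $p=\log n$, $\xi=\eta\mathbf Z$ and $s=\eta\,n^{1/\alpha}$, so that $s$ is the typical size of the largest component of $\xi$. The density of $\xi_i$ at $z$ is at most $Cs^\alpha/(n|z|^{1+\alpha})$, and for $|z|\ge\eta$ it is at least $cs^\alpha/(n|z|^{1+\alpha})$. Consequently, for all $b>0$,

$$c\min\Big\{1,\frac{(s/b)^\alpha}n\Big\}\le\mathsf P(|\xi_i|\ge b)\le\mathsf E\min\Big\{1,\frac{\xi_i^2}{b^2}\Big\}\le C\min\Big\{1,\frac{(s/b)^\alpha}n\Big\}.\tag7$$

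By symmetry, $x_i\ge0$ may be assumed in all one-step estimates. Let

$$v_i=2x_i\xi_i+\xi_i^2,\qquad\Delta=\sum_iv_i=f(x+\xi)-f(x),\qquad\Delta_i=\Delta-v_i .$$

Put $g(w)=1\{w<0\}$ for the $(1+1)$–EA and $g(w)=\lambda\,\mathsf P(\Delta>w)^{\lambda-1}$ for the $(1,\lambda)$–EA. The function $Q_i(v)=\mathsf Eg(\Delta_i+v)$ is nonincreasing with values in $[0,\lambda]$, and for bounded $\psi$,

$$\mathsf E[\psi(x_i^+)-\psi(x_i)]=\mathsf E[(\psi(x_i+\xi_i)-\psi(x_i))\,Q_i(v_i)].\tag8$$

**Lemma 7.** Assume (T) and $n\ge4$. For all $x$, $\eta$ and $i$,
$$|Q_i(v)-Q_i(v')|\le C\min\{1,|v-v'|/s^2\}.$$

*Proof:* Rescale to $s=1$. It suffices to bound the density of $\Delta_i$ by a constant. Reserve two indices other than $i$, and call the remaining $n-3$ indices free. Among the integers $k\ge0$ with $2^{-k}\ge\eta$, let $K$ be the least for which some free $\xi_j$ lies in $(2^{-k},2^{1-k}]$. Then $\mathsf P(K=k)\le C\exp(-c2^{\alpha k})$, and no such $k$ exists with probability at most $e^{-cn}$.

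Condition on $K=k$, on the first such index $j$, and on all other components. Then $\xi_j$ has density at most $C2^k$ on its interval, where $dv_j/d\xi_j\ge2^{1-k}$. So $\Delta_i$ has conditional density at most $C4^k$.

If no $k$ exists, use the two reserved indices. Their contribution to $\Delta_i$ is, up to a shift, the squared norm of a planar vector with density at most $M^2/\eta^2$. It therefore has density at most $\pi M^2n^{2/\alpha}$. Altogether, the density of $\Delta_i$ is at most $C\sum_k4^k\exp(-c2^{\alpha k})+Cn^{2/\alpha}e^{-cn}\le C$. □

The next proof counts, for every level $y$, the coordinates that have not yet fallen below $y$. Each count must be reduced by a power of $n$, and a given step size reduces it efficiently only at a bounded range of values of $\log y$.

**Proposition 8.** Assume (T). For each of the two algorithms, all sufficiently large $n$, every starting point and every step size rule, almost surely

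$$\overline\rho\le\frac{C}{n(\log n)^{1-\alpha/2}} .$$

*Proof:* *Step 1: the potential.* Let $\psi(u)=\exp(-p\,(1-u^2)_+^2)$. This function is even, nondecreasing in $|u|$, at least $1/n$, and equal to one for $|u|\ge1$. The derivative of $(1-u^2)_+^2$ is bounded by $2$ and has Lipschitz constant $8$. Hence

$$\psi(u+z)\ge\psi(u)e^{-2p|z|},\qquad\psi(u+z)+\psi(u-z)\ge2\psi(u)e^{-4pz^2},\tag9$$

the latter by the inequality of the arithmetic and geometric means. Also $|\psi'|\le2p$, and $\psi'$ has Lipschitz constant $Cp^2$.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,2/3]$ and $\chi=1$ on $[3/4,\infty)$. Put $G(\nu)=\chi(\log\nu/p)$, so that $0\le G'(\nu)\le C/(p\nu)$ and $|G''|\le Cn^{-4/3}$. Define

$$\nu_y(x)=\sum_i\psi(x_i/y),\qquad V(x)=\int_0^\infty\big[G(\nu_y(x))-1\{y<1\}\big]\frac{dy}y .$$

For $y\ge2\|x\|$ one has $\nu_y(x)\le n^{7/16}$, whence $V(x)\le\log(2\|x\|)$. The potential is finite if no coordinate of $x$ vanishes.

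Fix a level $y$, put $r=s/y$, and rescale to $y=1$. Write $\nu=\nu_1(x)$, $\nu^+=\nu_1(x^+)$ and $d_r=G(\nu^+)-G(\nu)$. The change of $V$ is $\int_0^\infty d_r\,dr/r$. Let $r_0=p^{1+2/\alpha}$.

*Step 2: the drift of the count.* Let $k(r)=r^\alpha$ for $r\le1$ and $k(r)=r^{\alpha-2}+r^{-1}$ for $r>1$. Let

$$I(t)=\int_0^\infty\min\{1,tz\}\min\{1,z/t\}\,z^{-1-\alpha}dz .$$

Both $\int_0^\infty k(r)\,dr/r$ and $\int_0^\infty I(t)\,dt/t$ are finite. Indeed, in the variables $tz$ and $z/t$ the second integral is a multiple of $\big(\int_0^\infty\min\{1,w\}w^{-1-\alpha/2}dw\big)^2$. It will be shown that, for $r\le r_0$ and $\nu\le n^{3/4}$,

$$\mathsf E[\nu^+-\nu]\ge-C\,\frac\nu n\,p^{\alpha/2}\big(I(r\sqrt p)+k(r)\big).\tag{10}$$

Consider a coordinate $u=x_i$, and let $z=|\xi_i|$. If $u>2$, then $\psi(u)=1$, and this value can change only if $|z-u|<1$. That event has probability at most $Cr^\alpha u^{-1-\alpha}/n$. So a coordinate with $u>\max\{2,r\}$ contributes at least $-C\psi(u)k(r)/n$.

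For the other coordinates put $\psi^\pm=\psi(u\pm z)-\psi(u)$ and $v^\pm=z^2\pm2uz$. By (8), twice the contribution is

$$\mathsf E\big[\psi^-\,(Q_i(v^-)-Q_i(v^+))\big]+\mathsf E\big[(\psi^++\psi^-)\,Q_i(v^+)\big].\tag{11}$$

In the first term, $0\le Q_i(v^-)-Q_i(v^+)\le C\min\{1,uz/r^2\}$ by Lemma 7, and $\psi^-\ge-\psi(u)\min\{1,2pz\}$ by (9). For $u\le2$ this term is therefore at least

$$-C\psi(u)\frac{r^\alpha}n\int_0^\infty\min\{1,pz\}\min\{1,z/r^2\}\frac{dz}{z^{1+\alpha}}=-C\psi(u)\frac{p^{\alpha/2}}nI(r\sqrt p).$$

For $2<u\le r$ it is at least $-Cr^{\alpha-2}u^{1-\alpha}/n\ge-C\psi(u)k(r)/n$.

In the second term of (11), $Q_i(v^+)\le Q_i(0)$. By (7) and (9), the negative part of the integrand has expectation at most $C\psi(u)Q_i(0)\,p^{\alpha/2}r^\alpha/n$. This proves (10) for $r\le1$.

For $1<r\le r_0$ the positive parts are needed as well. Let $\bar Q=\mathsf Eg(\Delta)=\mathsf EQ_i(v_i)$. Since $u\le2r$, Lemma 7, (7) and the Cauchy–Schwarz inequality give

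$$|Q_i(0)-\bar Q|\le C\,\mathsf E\min\{1,z/r\}\le Cn^{-1/2}\le Cr^{-2}.$$

At least $n/2$ coordinates have $\psi(u)\le1/4$, and hence $u<1$. For each of them the event $2\le z\le3$ has probability at least $cr^\alpha/n$. On this event $\psi^++\psi^-\ge3/2$ and $v^+\le15$. Using Lemma 7 again, the second terms of (11) sum to at least

$$c\,r^\alpha(\bar Q-Cr^{-2})_+-C\frac\nu np^{\alpha/2}r^\alpha(\bar Q+Cr^{-2}).$$

Because $\nu p^{\alpha/2}/n\to0$, this is at least $-C(\nu/n)p^{\alpha/2}r^{\alpha-2}$. Thus (10) holds.

*Step 3: levels with $r\le r_0$.* By (7), symmetry and the bounds on the derivatives of $\psi$, both the variance and the absolute value of the mean of $\nu_1(x+\xi)-\nu$ are at most $C(pr)^\alpha$. Hence

$$\mathsf E(\nu^+-\nu)^2\le C\big((pr)^\alpha+(pr)^{2\alpha}\big).\tag{12}$$

Taylor's formula gives $d_r\ge G'(\nu)(\nu^+-\nu)-Cn^{-4/3}(\nu^+-\nu)^2$, and $G'(\nu)=0$ for $\nu>n^{3/4}$. By (10) and (12),

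$$\int_0^{r_0}\mathsf Ed_r\,\frac{dr}r\ge-\frac{Cp^{\alpha/2-1}}n-Cn^{-4/3}(pr_0)^{2\alpha}\ge-\frac{Cp^{\alpha/2-1}}n .$$

*Step 4: levels with $r>r_0$.* An offspring can lower $G$ only if $\nu_1(x+\xi)<\nu_*:=\min\{\nu,n^{3/4}\}$. Put $\sigma=\mathsf P(|\xi_1|\ge1)$, so that $n\sigma\ge cp^{\alpha+2}$ by (7). The independent variables

$$Y_i=1\{\xi_i\ge1\}+\frac{\nu_*}\nu\,\psi(x_i+\xi_i)\,1\{|\xi_i|<1\}$$

satisfy $0\le Y_i\le\psi(x_i+\xi_i)\le1$. By (7) and (9),

$$\sum_i\mathsf EY_i\ge\frac{n\sigma}2+\nu_*(1-Cp^{\alpha/2}\sigma)\ge\nu_*+\frac{n\sigma}4,\qquad\sum_i\mathsf V[Y_i]\le n\,\mathsf E\min\{1,4p^2\xi_1^2\}\le Cp^\alpha n\sigma .$$

Bernstein's inequality bounds the probability of $\nu_1(x+\xi)<\nu_*$ by $\exp(-cn\sigma/p^\alpha)\le e^{-cp^2}$. This event also requires $|x_i+\xi_i|<1$ for some $i$, which has probability at most $2Mn^{1+1/\alpha}/r$. Therefore

$$\mathsf P(d_r<0)\le C\min\{e^{-cp^2},\,n^{1+1/\alpha}/r\}.\tag{13}$$

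The integral of this bound against $dr/r$ over $(r_0,\infty)$ is $o(n^{-2})$.

*Step 5: conclusion.* The variable

$$D=\int_0^{r_0}d_r\frac{dr}r-\int_{r_0}^\infty(d_r)_-\frac{dr}r$$

satisfies $\mathsf ED\ge-Cp^{\alpha/2-1}/n$. By (12), (13), $|d_r|\le1$ and Minkowski's inequality, $\mathsf ED^2$ is bounded for fixed $n$, uniformly in $x$ and $\eta$.

If the parent is never replaced, the rate is zero. After the first replacement, almost surely no coordinate ever vanishes, and $V(X_{t+1})-V(X_t)\ge D_t$. The strong law and $V(x)\le\log(2\|x\|)$ complete the proof. □

The $(1+1)$–EA attains this order when the step size is proportional to a norm that is sensitive to large coordinates. For $x\ne0$, let $y(x)>0$ be the Orlicz norm defined by

$$\frac1n\sum_i\exp\big(x_i^2/y(x)^2\big)=3 .$$

**Proposition 9.** Assume (T). There are $\epsilon,c>0$ such that, for all sufficiently large $n$ and every starting point, the $(1+1)$–EA with $\eta_t=\epsilon\,n^{-1/\alpha}y(X_t)$ satisfies almost surely

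$$\underline\rho\ge\frac{c}{n(\log n)^{1-\alpha/2}} .$$

*Proof:* Three small parameters $\kappa,\tau,\epsilon\in(0,1/8]$ will be fixed in this order. Until then, $c$ and $C$ do not depend on them.

*Step 1: the potential.* Fix a smooth nondecreasing $G$ with $G=0$ on $(-\infty,2]$ and $G=1$ on $[3,\infty)$. Define

$$a_x(\theta)=\frac1n\sum_ie^{\theta x_i^2},\qquad V(x)=\int_0^\infty\big[G(a_x(\theta))-1\{\theta>1\}\big]\frac{d\theta}\theta .$$

Then $V(x)\ge\log y(x)^2\ge\log\big(f(x)/(n\log3)\big)$, the second step by Jensen's inequality. Increments of $V$ are invariant under scaling, so assume $y(x)=1$. Then $s=\epsilon$ and $x_i^2\le\log(3n)$. Write $a=a_x$ and $b_i=1+x_i\le C\sqrt p$. Since $G(a(\theta))=1$ for $\theta\ge1$,

$$V(x^+)-V(x)\le D:=\int_0^1\big[G(a_{x^+}(\theta))-G(a(\theta))\big]\frac{d\theta}\theta .$$

The integrand vanishes for $\theta\le1/(2n)$, because $f(x^+)\le f(x)\le n\log3$. So $|D|\le\log(2n)$, and by the strong law it suffices to show $\mathsf ED\le-cp^{\alpha/2-1}/n$.

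*Step 2: acceptance probabilities.* By symmetry and (7),

$$\mathsf Ee^{-v_j}=e^{x_j^2}\,\mathsf Ee^{-(x_j+\xi_j)^2}\le1+C\epsilon^\alpha e^{x_j^2}/n,\qquad\mathsf Ee^{-v_j/2}\ge\mathsf Ee^{-\xi_j^2/2}\ge1-C\epsilon^\alpha/n .$$

Multiplying over $j\ne i$ and using $a(1)=3$ gives $\mathsf E(e^{-\Delta_i/2}-1)^2\le C\epsilon^\alpha$. For $v>0$ put $d=e^{v/2}-1$. Then $e^v-1=d^2+2d$ and $Q_i(v)=\mathsf P(\Delta_i<-v)\le\min\{1,C\epsilon^\alpha/d^2\}$. Likewise $\mathsf P(\Delta_i\ge1/8)\le C\epsilon^\alpha$. Hence, for small $\epsilon$,

$$(e^v-1)\,Q_i(v)\le C\epsilon^{\alpha/2}\quad(v>0),\qquad Q_i(v)\ge1/2\quad(v\le-1/8).\tag{14}$$

*Step 3: three kinds of moves.* Call the move of coordinate $i$

- *small* if $|\xi_i|\le\tau/b_i$;
- *upward* if it is not small and $v_i>0$;
- *downward* if $x_i\ge1/2$ and $1/(8x_i)\le-\xi_i\le1/(4x_i)$.

These classes are disjoint. Downward moves have $v_i\le-1/8$, and moves outside all three classes have $v_i\le0$. Put $\tilde v_i=v_i$ for small and upward moves, $\tilde v_i=-\kappa$ for downward moves, and $\tilde v_i=0$ otherwise. Since $\tilde v_i\ge v_i$,

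$$a_{x+\xi}(\theta)\le a(\theta)+S(\theta),\qquad S=\sum_iY_i,\qquad Y_i(\theta)=\frac1ne^{\theta x_i^2}(e^{\theta\tilde v_i}-1).$$

Let $A=\{\Delta<0\}$ be the event of acceptance. Monotonicity of $G$ and Taylor's formula give

$$\mathsf ED\le\int_0^1\Big(G'(a(\theta))\,\mathsf E[S;A]+C\,\mathsf E\big[\min\{S^2,|S|\};A\big]\Big)\frac{d\theta}\theta .\tag{15}$$

Put $m_i=\epsilon^\alpha b_i^\alpha/n$. For large $n$, the bounds on the density of $\xi_i$ yield

$$b_i^2\,\mathsf E[\xi_i^2;\text{small}]\le C\tau^{2-\alpha}m_i,\quad\mathsf P(\text{not small})\le C\tau^{-\alpha}m_i,\quad cm_i1\{x_i\ge\tfrac12\}\le\mathsf P(\text{downward})\le Cm_i .\tag{16}$$

In particular, for $\theta\le1$,

$$0\le\mathsf E[e^{\theta v_i}-1;\text{small}]=\mathsf E[e^{\theta\xi_i^2}\cosh(2\theta x_i\xi_i)-1;\text{small}]\le C\theta\tau^{2-\alpha}m_i .\tag{17}$$

*Step 4: the linear term.* Let $\omega=\tau^{2-\alpha}+\epsilon^{\alpha/2}\tau^{-\alpha}$ and $J(\theta)=n^{-1}\sum_ie^{\theta x_i^2}b_i^\alpha$. If $G'(a(\theta))\ne0$, then $2\le a(\theta)\le3^\theta$ by Jensen's inequality, so $\theta\ge1/2$.

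For small moves use (17) and $(e^{\theta v}-1)Q_i(v)\le(e^{\theta v}-1)Q_i(0)$, which holds because $Q_i$ is nonincreasing. For the other moves use (14) and (16). This gives

$$\mathsf E[Y_i;A]\le\frac1ne^{\theta x_i^2}m_i\big(C\omega-c\kappa\,1\{x_i\ge1/2\}\big).$$

Coordinates with $x_i<1/2$ contribute less than $1.3$ to $a(\theta)$ and less than $3$ to $J(\theta)$. The others contribute at least $0.7$ to both, and thus carry a fixed fraction of $J(\theta)$. If $\omega/\kappa$ is small enough, it follows that $\mathsf E[S;A]\le-c\kappa\epsilon^\alpha J(\theta)/n$.

From $b_i\le C\sqrt p$ one obtains $J(\theta)\ge cp^{\alpha/2-1}a'(\theta)$. Since $\int_0^1G'(a(\theta))a'(\theta)\,d\theta=1$, the linear term of (15) is at most $-c\kappa E_n$, where

$$E_n=\epsilon^\alpha p^{\alpha/2-1}/n .$$

*Step 5: the remainder.* Split $S=S_1+S_2+S_3$. Here $S_1$ collects the small and downward moves, $S_2$ the upward moves with $(x_i+\xi_i)^2\le p/8$, and $S_3$ the remaining upward moves. Since $S_3\ge0$,

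$$\min\{S^2,|S|\}\le C(S_1^2+S_2^2+S_3).$$

The summands of $S_1$ are independent. By (16) and (17), $|\mathsf ES_1|\le C\theta p^{\alpha/2}/n$ and

$$\mathsf V[S_1]\le C(\tau^{2-\alpha}+\kappa^2)\,\theta^2n^{-2}\sum_ie^{2\theta x_i^2}m_i .$$

Now $\int_0^1\theta e^{2\theta x_i^2}d\theta\le Ce^{2x_i^2}/b_i^2$. Moreover $e^{x_i^2}b_i^{\alpha-2}\le Cnp^{\alpha/2-1}$, as is seen by treating $x_i^2\le p/2$ and $p/2<x_i^2\le\log(3n)$ separately. With $\sum_ie^{x_i^2}=3n$ this yields

$$\int_0^1\mathsf ES_1^2\,\frac{d\theta}\theta\le C(\omega+\kappa^2)E_n+O(n^{-3/2}).$$

Each summand of $S_2$ is at most $\theta pn^{-7/8}$. By (16), the number of moves that are not small has second moment $O(p^\alpha)$ for fixed $\tau$. Hence $\int_0^1\mathsf ES_2^2\,d\theta/\theta=O(n^{-3/2})$.

Finally, for $0\le w\le w'$ with $w'\ge1$,

$$\int_0^1(e^{\theta w'}-e^{\theta w})\frac{d\theta}\theta=\int_w^{w'}\frac{e^t-1}t\,dt\le\frac C{w'}(e^{w'}-e^w).$$

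Apply this with $w=x_i^2$ and $w'=(x_i+\xi_i)^2>p/8$. By (14), (16) and $J(1)\le Cp^{\alpha/2}$,

$$\int_0^1\mathsf E[S_3;A]\frac{d\theta}\theta\le\frac Cp\sum_i\mathsf E[Y_i(1);\text{upward},A]\le\frac{C\omega\epsilon^\alpha J(1)}{pn}\le C\omega E_n .$$

Altogether,

$$\mathsf ED\le(-c\kappa+C\kappa^2+C\omega)E_n+O(n^{-3/2}).$$

Choose $\kappa$, then $\tau$, then $\epsilon$ so small that the requirements of Steps 2 and 4 are met and the bracket is negative. For large $n$ the claim follows. □

## 3 Conclusions

Almost sure convergence rates on the sphere function have been derived for factorizing mutations with a fixed, symmetric and bounded density. If the variance is finite, the optimal rate is asymptotically $0.4049\ldots/n$ for the $(1+1)$–EA and $c_\lambda^2/n$ for the $(1,\lambda)$–EA. The equivalence proposed in [1] therefore holds for the optimal rates of entire runs, and it does not require fourth moments. Under condition (T) the equivalence fails for every step size rule, and the $(1+1)$–EA loses a factor of exact order $(\log n)^{1-\alpha/2}$. With Cauchy mutations and the best rule it needs, in the long run, $\Theta(n\sqrt{\log n})$ generations per halving of the objective function value.

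Like the classical rule, the rules of Propositions 6 and 9 use the position relative to the optimum. The upper bounds of Propositions 3 and 8 apply also to practical control of a common step size, such as success rules, but it has not been shown that these attain them.

Three further questions remain open. The first is for which distributions the guard can be omitted over an infinite time horizon. The second is the exact order for the $(1,\lambda)$–EA under (T). The third concerns infinite variance outside condition (T), which within Student's family leaves only the case $d=2$.
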